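\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{algorithm}[thm]{Algorithm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{Exact Marginal Likelihood Integrals \\ in Quasi-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Sturmfels and Xu evaluate the marginal likelihood of a mixture of two
independence models in $O(N^{d_0+1})$ arithmetic operations, where $N$ is the
sample size and $d_0$ is the rank of the independence model. We show that
$O(\sqrt N\log^3N)$ arithmetic operations, or $O(N\log^3N)$ bit operations,
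suffice for every fixed model and every fixed number of components. The bit
complexity is optimal up to logarithmic factors. The constant is exponential
in the number of parameters, and this is unavoidable under the Exponential
Time Hypothesis. The method covers Dirichlet priors and all polynomial models
on products of simplices.
\end{abstract}

\section{Introduction}

Bayesian model selection compares models by their marginal likelihoods. For
mixtures of independence models with uniform prior these integrals are
rational numbers, and Lin, Sturmfels and Xu \cite{LSX} showed how to find them
exactly. Their running time is a power of the sample size $N$ whose exponent
grows with the model. The purpose of this paper is to remove the model from
that exponent.

As an illustration, take a $4\times4$ table of counts $U_{ij}$ with total $N$,
and consider
\begin{equation}\label{first}
\int_{\Delta_1\times(\Delta_3)^4}\ \prod_{i,j=0}^3
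\bigl(\sigma_0\,\theta_i\theta'_j+\sigma_1\,\rho_i\rho'_j\bigr)^{U_{ij}}
\,d\sigma\,d\theta\,d\theta'\,d\rho\,d\rho'.
\end{equation}
The main theorem of \cite{LSX}, Theorem 3.2 there, expresses such an integral
as a sum over the lattice points of a zonotope. If the zonotope has dimension
$d_0$, then the sum is evaluated in \cite[\S4.3]{LSX} with $O(N^{d_0+1})$
arithmetic operations and $O(N^{d_0})$ stored numbers. For (\ref{first}) we
have $d_0=7$, and one table with $N=40$ already gives $3{,}892{,}097$ terms.
The number of terms has order $N^{d_0}$ when all counts are proportional to
$N$, so no method that expands the integrand can go below $N^7$ here.

We replace the sum by a product of $2N+1$ matrices whose size does not depend
on $N$ (Theorem \ref{formula}). Our main result, Theorem \ref{main}, states
that the integral for a mixture of $l$ independence models can then be
computed exactly in
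$$
K\sqrt N\log^3N\ \hbox{ arithmetic operations,}\quad\hbox{or}\quad
KN\log^3N\ \hbox{ bit operations.}
$$
Here $K=(2nal)^{O(ld)}$, where $d$ is the number of parameters of one
component, $a$ is the number of random variables, and $n$ is the number of
distinct observations. Nothing is assumed about the data. The answer can have
$\Omega(N)$ digits, so the bit complexity is optimal in $N$ up to the factor
$\log^3N$. We also prove that the problem is $\#$P-hard when the model varies,
and that the Exponential Time Hypothesis forces the exponent in $K$ to be
linear in $d$, already for $l=2$ and the uniform prior. These are complexity
results. The constant $K$ is large, the algorithm has not been implemented,
and we do not claim a speedup at the sample sizes treated in \cite{LSX}.

We know of no earlier bound for these models in which the exponent of $N$ is
independent of the model. The exact approach to mixtures in \cite{Fea,RM} also
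sums over sufficient statistics, while the method of Borinsky, Sattelberger,
Sturmfels and Telen \cite{BSST} is numerical. Recurrences in the exponents,
known as {\em contiguity relations}, are a classical tool. Tachibana, Goto,
Koyama and Takayama \cite{TGKT} use them, with fast matrix products, to
evaluate the normalizing constants of two-way tables with fixed margins.
Matsubara-Heo and Telen \cite{MT} compute contiguity matrices for general
Euler integrals. The entries of those matrices are rational functions of the
exponents, and the genericity condition in \cite{MT} excludes integer
exponents. Our task is to find recurrences that remain valid for all integer
data and for integrands as singular as (\ref{first}).

We do this by starting from diagonal forms in general position and moving
along a line to the forms of the model. This idea is taken from point counting
over finite fields. It underlies Lauder's deformation method \cite{Lau}, and
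our closest precedent is Harvey's recurrence \cite[\S4]{Har}, which finds
certain coefficients of a high power of one arbitrary form in essentially
linear or square-root time. Here there are $n$ independent exponents, and the
integral is a weighted sum of all coefficients. This calls for a different
recurrence.

Section 2 turns the integral into a linear functional on polynomials. Section
3 constructs the recurrences and derives the product formula. Section 4
contains the algorithm, its analysis and the lower bounds. Section 5 treats
Bayes factors, posterior moments and other hidden variable models.

\section{Mixtures and their Moments}

We use the models of \cite[\S2]{LSX}. There are $k$ groups of random
variables, and the $i$-th group consists of $s_i$ identically distributed
variables with values in $\{0,\ldots,t_i\}$. Set
$$
a=s_1+\cdots+s_k,\qquad d=t_1+\cdots+t_k+k,\qquad
P=\Delta_{t_1}\times\cdots\times\Delta_{t_k}.
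$$
Under independence, with parameters
$\theta=(\theta^{(1)},\ldots,\theta^{(k)})\in P$, the probability of a state
$v$ is a monomial $\theta^{a_v}$ of degree $s_i$ in $\theta^{(i)}$. The matrix
$A$ with columns $a_v\in\N^d$ has rank $d_0=d-k+1$. The {\em mixture model}
with $l$ components is
$$
p_v\,=\,\sum_{c=1}^l\sigma_c\,\theta_c^{a_v},\qquad
(\sigma,\theta_1,\ldots,\theta_l)\in\Theta=\Delta_{l-1}\times P^l.
$$
We merge states with equal columns and discard states that were not observed.
Let $1,\ldots,n$ be the remaining states, $U=(U_1,\ldots,U_n)$ their counts,
and $N=|U|\ge2$. Throughout, $|\cdot|$ is the sum of the coordinates of a
vector, $\ee_v$ is a unit vector, and logarithms have base $2$.

Denote the $D=l(d+1)$ coordinates on $\Theta$ by $x_1,\ldots,x_D$. They are
partitioned into {\em blocks} $I$, one for each simplex. A vector $\alpha$ of
$D$ positive reals defines a product ${\rm Dir}_\alpha$ of Dirichlet
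distributions on $\Theta$, which is uniform when $\alpha=(1,\ldots,1)$. We
wish to compute
\begin{equation}\label{Z}
Z(U)\,=\,\int_\Theta p_1^{U_1}\cdots p_n^{U_n}\ d\,{\rm Dir}_\alpha .
\end{equation}
This is the marginal likelihood of the ordered sample. That of the table of
counts is obtained by multiplying with a multinomial coefficient.

The coordinates in a block sum to one. Hence $p_v$ agrees on $\Theta$ with
\begin{equation}\label{homog}
f_v\,=\,\sum_{c=1}^l\sigma_c\,\theta_c^{a_v}
\prod_{c'\ne c}\,\prod_{i=1}^k|\theta_{c'}^{(i)}|^{s_i}.
\end{equation}
This polynomial is homogeneous in each block $I$, of a degree $\delta_I$ that
does not depend on $v$. Its total degree is $\delta=la+1$, and its
coefficients are integers between $0$ and $D^\delta$. We write
$f^U=f_1^{U_1}\cdots f_n^{U_n}$.

The following definitions make sense for any field $\F$ of characteristic zero
and any $\alpha\in\F^D$. Let $S=\F[x_1,\ldots,x_D]$, and let $S_e$ be the
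space of forms of degree $e$. Put $\vartheta_j=x_j\,\partial/\partial x_j$ and
$(y)_m=y(y+1)\cdots(y+m-1)$. The {\em moment functional} is the linear map
$$
\Lambda:S\to\F,\qquad \Lambda(x^b)=(\alpha_1)_{b_1}\cdots(\alpha_D)_{b_D}.
$$

\begin{lemma}\label{moments}
For all $Q\in S$ and all $j$ we have
\begin{equation}\label{ibp}
\Lambda(x_jQ)\,=\,\Lambda\bigl((\vartheta_j+\alpha_j)Q\bigr).
\end{equation}
If $\alpha$ is positive and $\alpha_I=\sum_{j\in I}\alpha_j$, then, for every
$r\in\N$,
\begin{equation}\label{recover}
Z(U)\,=\,\frac{\Lambda(|x|^rf^U)}
{(|\alpha|+N\delta)_r\,\prod_I(\alpha_I)_{N\delta_I}}.
\end{equation}
\end{lemma}

\begin{proof}
For $Q=x^b$, equation (\ref{ibp}) follows from
$(\alpha_j)_{b_j+1}=(b_j+\alpha_j)(\alpha_j)_{b_j}$. Summing over $j$ gives
$\Lambda(|x|Q)=(|\alpha|+e)\Lambda(Q)$ for $Q\in S_e$. Therefore
$\Lambda(|x|^rf^U)=(|\alpha|+N\delta)_r\Lambda(f^U)$. Each monomial $x^b$ of
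$f^U$ has degree $N\delta_I$ in the block $I$. By Dirichlet's integral, its
mean under ${\rm Dir}_\alpha$ equals
$\Lambda(x^b)/\prod_I(\alpha_I)_{N\delta_I}$.
\end{proof}

\section{Deformation from a Diagonal System}

In this section $D,n,\delta$ are any positive integers, $\alpha\in\F^D$ is
arbitrary, and $f_1,\ldots,f_n$ are arbitrary forms in $S_\delta$. We fix the
degree
$$ r\,=\,Dn\delta. $$
For $F\in S_\delta^n$ and $u\in\N^n$, the {\em moment vector} $\mu_{F,u}$ is
the functional $Q\mapsto\Lambda(QF^u)$ on $S_r$. We use monomial bases, so
that functionals are row vectors and linear maps are matrices. In view of
(\ref{recover}), our goal is to find $\mu_{f,U}$.

We begin with integration by parts, arranged as in the reduction of Griffiths
\cite{Gri} and the syzygy method for Feynman integrals \cite{GKK}. Consider
the spaces $V_e=S_e^D\oplus S_e^n$ and $W_e=S_{e+1}\oplus S_{e+\delta}^n$.
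Define linear maps $\Phi_F:V_e\to W_e$ and $T_u:V_e\to S_e$, and a functional
$\nu_{F,u}$ on $W_e$, by
\begin{align*}
\Phi_F(\xi,\eta)&=\Bigl(\,\sum_j\xi_jx_j\,;\
\Bigl(\sum_j\xi_j\,\vartheta_jF_v+\eta_vF_v\Bigr)_{v=1,\ldots,n}\Bigr),\\
T_u(\xi,\eta)&=\sum_j(\vartheta_j+\alpha_j)\xi_j-\sum_vu_v\eta_v,\\
\nu_{F,u}(Q_0;Q_1,\ldots,Q_n)&=\Lambda(Q_0F^u)-\sum_vu_v\Lambda(Q_vF^{u-\ee_v}).
\end{align*}
Terms with $u_v=0$ are omitted.

\begin{lemma}\label{key}
For all $(\xi,\eta)\in V_e$ we have
$\,\nu_{F,u}\bigl(\Phi_F(\xi,\eta)\bigr)=\Lambda\bigl(T_u(\xi,\eta)F^u\bigr)$.
\end{lemma}

\begin{proof}
Let $\Phi_F(\xi,\eta)=(Q_0;Q_1,\ldots,Q_n)$. Apply (\ref{ibp}) to $\xi_jF^u$
and sum over $j$. By the product rule,
$$
\Lambda(Q_0F^u)=\Lambda\Bigl(F^u\sum_j(\vartheta_j+\alpha_j)\xi_j\Bigr)
+\sum_vu_v\,\Lambda\Bigl(F^{u-\ee_v}\sum_j\xi_j\,\vartheta_jF_v\Bigr).
$$
Now substitute $\sum_j\xi_j\,\vartheta_jF_v=Q_v-\eta_vF_v$.
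\end{proof}

If $\Phi_F$ is surjective, then Lemma \ref{key} expresses $\nu_{F,u}$ through
the moments of degree $e$. We cannot expect this for $F=f$. We shall need it
only for the {\em diagonal system} $g=(g_1,\ldots,g_n)$ given by
\begin{equation}\label{diag}
g_v\,=\,\tau^{v}x_1^\delta+\tau^{2v}x_2^\delta+\cdots+\tau^{Dv}x_D^\delta .
\end{equation}
The exponents $vj$ are the familiar weights that induce the staircase
triangulation of a product of two simplices. We also use Macaulay's bound
\cite{Mac}: if a set of forms of degree $e$ in $D$ variables has no common
zero $x\neq0$ over an algebraically closed field, then the ideal it generates
contains all forms of degree at least $D(e-1)+1$.

\begin{prop}\label{onto}
There is an integer $\tau$ with $1\le\tau\le1+nD\dim W_r$ such that
$\Phi_g:V_e\to W_e$ is surjective for all $e\ge r$.
\end{prop}

\begin{proof}
First let $\tau$ be an indeterminate, and work over an algebraic closure of
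$\Q(\tau)$. Fix a valuation on this field that is trivial on $\Q$ and has
$\val(\tau)=1$. The map $\Phi_g$ is multiplication by the
$(n+1)\times(D+n)$-matrix
$$
M(x)\,=\,\begin{pmatrix}
x_1&\cdots&x_D&0&\cdots&0\\
\vartheta_1g_1&\cdots&\vartheta_Dg_1&g_1&&\\
\vdots&&\vdots&&\ddots&\\
\vartheta_1g_n&\cdots&\vartheta_Dg_n&&&g_n
\end{pmatrix}.
$$
We claim that $M(x)$ has rank $n+1$ at every point $x\ne0$. Suppose that
$(y_0,\ldots,y_n)M(x)=0$ with $y\ne0$. Form the non-zero $(n+1)\times D$-matrix
$$
\omega_{0j}=y_0x_j,\qquad
\omega_{vj}=\delta\,y_v\tau^{vj}x_j^\delta\quad(v\ge1).
$$
The first $D$ columns of $M(x)$ show that all column sums of $\omega$ vanish.
The last $n$ columns show that the sums of rows $1,\ldots,n$ vanish. Hence so
does the sum of row $0$. Let $E$ be the set of positions where
$\val(\omega_{vj})$ is smallest. Every row or column that meets $E$ must meet
it at least twice.

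Put $w_j=\delta\val(x_j)$. If $(v,j)\in E$, then $w_j$ is finite and $j$
minimizes $w_j+vj$. This holds for $v=0$ as well. Let $v$ be the first row
that meets $E$, and choose $(v,j),(v,j')\in E$ with $j<j'$. Column $j'$
contains another position $(v',j')\in E$, and $v'>v$. Adding the inequalities
$$
w_j+vj\le w_{j'}+vj'\qquad\hbox{and}\qquad w_{j'}+v'j'\le w_j+v'j
$$
gives $(v'-v)(j'-j)\le0$. This contradiction proves the claim.

The maximal minors of $M$ are forms of degree $n\delta+1$. By the claim and
Macaulay's bound, their ideal contains all forms of degree at least $r+1$. By
Cramer's rule, any maximal minor times any unit vector lies in the module
generated by the columns of $M$. Thus $W_r$ lies in that module. Taking
homogeneous components, we find $\Phi_g(V_r)=W_r$.

The entries of the matrix of $\Phi_g:V_r\to W_r$ are integer polynomials in
$\tau$ of degree at most $nD$. We have shown that one of its minors of size
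$\dim W_r$ is non-zero. That minor has at most $nD\dim W_r$ roots, so some
integer $\tau$ in the stated range gives surjectivity in degree $r$. Higher
degrees follow because $\Phi_g$ is $S$-linear and $S_1W_e$ spans $W_{e+1}$.
\end{proof}

Fix such an integer $\tau$. For $r\le e<r+\delta$ choose a right inverse
$\Psi_e:W_e\to V_e$ of $\Phi_g$ with rational entries. These choices depend
only on $D,n,\delta$. Define
$$
R_e(u):S_{e+1}\to S_e,\qquad Q\,\mapsto\,T_u\Psi_e(Q;0,\ldots,0).
$$
Lemma \ref{key} gives $\Lambda(Qg^u)=\Lambda\bigl((R_e(u)Q)\,g^u\bigr)$. We
apply this $\delta$ times to $g_vQ$, where $Q\in S_r$. The outcome is our first
recurrence:
\begin{equation}\label{contiguity}
\begin{gathered}
\mu_{g,u+\ee_v}\,=\,\mu_{g,u}\,C_v(u),\qquad\hbox{where}\\
C_v(u)\,Q\,=\,R_r(u)R_{r+1}(u)\cdots R_{r+\delta-1}(u)\,(g_vQ).
\end{gathered}
\end{equation}
The entries of $C_v(u)$ are {\em polynomials} of degree at most $\delta$ in
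$(u,\alpha)$. In particular, the recurrence has no poles.

\begin{example}
Let $D=2$, $n=\delta=1$ and $\alpha=(1,1)$. Up to scaling, $\tau=2$ gives
$g=x_1+2x_2$. Moments of degree one already suffice in this case. For
$\xi=(2x_2,-x_1)$ and $\eta=0$, Lemma \ref{key} reads
$\Lambda(x_1x_2g^u)=\Lambda((2x_2-x_1)g^u)$. Since $x_1g=x_1|x|+x_1x_2$ and
$x_2g=2x_2|x|-x_1x_2$, the vector $(\Lambda(x_1g^u),\Lambda(x_2g^u))$ is
advanced from $u$ to $u+1$ by the matrix
$$\begin{pmatrix}u+2&1\\2&2u+4\end{pmatrix}.$$
Its first values are $(1,1)$, $(4,5)$, $(22,34)$. Formula (\ref{recover}) then
gives $\int_0^1(2-x)^2dx=(22+34)/4!=7/3$. \qed
\end{example}

Having reached $\mu_{g,U}$, we keep $U$ fixed and move along the line
$F(z)=g+z(f-g)$. Both of our functionals are polynomials in $z$ of degree at
most $N$:
$$
\mu_{F(z),U}=\sum_m\mu_mz^m,\qquad \nu_{F(z),U}=\sum_m\nu_mz^m.
$$
Here $\nu_{F(z),U}$ is taken on $W_r$, and $\mu_m=0$, $\nu_m=0$ for $m$
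outside $\{0,\ldots,N\}$. Note that $\mu_0=\mu_{g,U}$ and
$\mu_0+\cdots+\mu_N=\mu_{f,U}$. Abbreviate $T=T_U$, $\Psi=\Psi_r$ and
$\Phi'=\Phi_f-\Phi_g$, all in degree $r$. Since $\Phi_F$ is an affine function
of $F$, we have $\Phi_{F(z)}=\Phi_g+z\Phi'$. The coefficient of $z^m$ in Lemma
\ref{key} is therefore $\nu_m\Phi_g+\nu_{m-1}\Phi'=\mu_mT$. Multiplying on the
right by $\Psi$, we obtain
\begin{equation}\label{recnu}
\nu_m\,=\,(\mu_mT-\nu_{m-1}\Phi')\,\Psi .
\end{equation}
Next, let $J:S_r\to W_r$ send $Q$ to $(0;(g_1-f_1)Q,\ldots,(g_n-f_n)Q)$. Then
$$
\frac{d}{dz}\Lambda\bigl(QF(z)^U\bigr)
=\sum_vU_v\,\Lambda\bigl((f_v-g_v)\,Q\,F(z)^{U-\ee_v}\bigr)
=\nu_{F(z),U}(JQ).
$$
Comparing coefficients gives
\begin{equation}\label{recmu}
(m+1)\,\mu_{m+1}\,=\,\nu_mJ .
\end{equation}
Only $\Phi_g$ has been inverted. It does not matter whether $\Phi_{F(z)}$
drops rank at $z=1$ or elsewhere, since the Taylor series at $z=0$ terminates.

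Let $\pi_m=(\mu_m,\ \nu_{m-1},\ \sum_{i<m}\mu_i)$. Equations (\ref{recnu}) and
(\ref{recmu}) combine into our second recurrence,
$(m+1)\pi_{m+1}=\pi_mG(m)$, where
$$
G(m)\,=\,\begin{pmatrix}
T\Psi J&(m+1)\,T\Psi&(m+1)\,{\rm Id}\\
-\Phi'\Psi J&-(m+1)\,\Phi'\Psi&0\\
0&0&(m+1)\,{\rm Id}
\end{pmatrix}.
$$
We have proved the following formula, which takes the place of the sum over
the zonotope.

\begin{thm}\label{formula}
For all $f\in S_\delta^n$, $\alpha\in\F^D$ and $U\in\N^n$ with $|U|=N$, the
moment vector $\mu_{f,U}$ is the third block of the row vector
\begin{equation}\label{prodG}
\frac1{(N+1)!}\,(\mu_{g,U},0,0)\,G(0)\,G(1)\cdots G(N).
\end{equation}
Here, with factors ordered from left to right by increasing indices,
\begin{equation}\label{prodC}
\mu_{g,U}\,=\,\Lambda|_{S_r}\cdot\prod_{v=1}^n\ \prod_{m=0}^{U_v-1}
C_v(U_1,\ldots,U_{v-1},m,0,\ldots,0).
\end{equation}
\end{thm}

\section{Algorithms}

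We now count operations. The letter $K$ stands for a quantity bounded by
$(2n\delta)^{cD}$, where the absolute constant $c$ may change from one
occurrence to the next. When $\alpha$ and the coefficients of $f$ are
rational, $h$ bounds the bit sizes of their numerators and denominators, and
we put
$$ B\,=\,N(h+\log N). $$
We call a quantity {\em quickly computable} if each of the following bounds is
achieved by a deterministic algorithm:
\begin{enumerate}
\item[(i)] $KN$ arithmetic operations in $\F$, storing $K$ elements of $\F$;
\item[(ii)] $K\sqrt N\log^3N$ arithmetic operations in $\F$;
\item[(iii)] $KB\log^2B$ bit operations, for rational input, with the output
in lowest terms.
\end{enumerate}
For $h\le K\log N$ the third bound is $KN\log^3N$.

\subsection{Products of Matrices}

The next lemma is due to Chudnovsky and Chudnovsky \cite{CC}. We recall the
proof to keep track of $K$. It uses three standard facts. Multiplication of
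polynomials of degree $q$ takes $O(q\log q\log\log q)$ operations, and
evaluation at $q$ points costs a further factor $\log q$
\cite[Chapters 8 and 10]{GG}. Multiplication of $q$-bit integers takes
$O(q\log q)$ bit operations \cite{HH}. Their greatest common divisor costs a
further factor $\log q$ \cite[\S1.6]{BZ}.

\begin{lemma}\label{products}
Let $H(m)$ be a square matrix of size at most $K$ whose entries are polynomials
in $m$ of degree at most $K$. In the rational case, assume that their
coefficients have bit size at most $K(h+\log N)$. Then
$H(0)H(1)\cdots H(L-1)$ is quickly computable for $L\le KN$.
\end{lemma}

\begin{proof}
For (i), multiply the factors one at a time. For (ii), let
$q=\lfloor\sqrt L\rfloor$. Compute the polynomial matrix
$H(m)\cdots H(m+q-1)$ by a balanced product tree, and evaluate it at
$m=0,q,\ldots,(q-1)q$. Both steps cost $K\sqrt N\log^3N$. Then multiply these
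$q$ values and the at most $2q$ remaining factors.

For (iii), clear a common denominator and multiply the $L$ integer matrices in
a balanced tree. A product of $j$ factors has entries of bit size at most
$Kj(h+\log N)$. Hence each of the $O(\log(KN))$ levels costs $KB\log B$. The
power of the denominator is found in the same way, and reducing the fractions
costs $KB\log^2B$.
\end{proof}

\subsection{Evaluation of the Integral}

\begin{algorithm}[Moment Vector]\label{alg} $ $\\
{\bf Input:} Forms $f_1,\ldots,f_n\in S_\delta$ and vectors $\alpha\in\F^D$,
$U\in\N^n$.\\
{\bf Output:} The moment vector $\mu_{f,U}$.\\
{\bf Step 1}: Try $\tau=1,2,\ldots$ in (\ref{diag}) until $\Phi_g:V_r\to W_r$
is surjective.\\
{\bf Step 2}: Compute the right inverses $\Psi_r,\ldots,\Psi_{r+\delta-1}$.\\
{\bf Step 3}: Form $G(m)$ and $C_v(U_1,\ldots,U_{v-1},m,0,\ldots,0)$ over
$\F[m]$.\\
{\bf Step 4}: Evaluate (\ref{prodC}), and output the third block of
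(\ref{prodG}).
\end{algorithm}

\begin{prop}\label{quick}
The moment vector $\mu_{f,U}$ is quickly computable.
\end{prop}

\begin{proof}
Algorithm \ref{alg} is correct by Theorem \ref{formula}. All degrees $e$ that
occur satisfy $e\le r+2\delta\le3Dn\delta$, and so
$$
\dim S_e\,\le\,\binom{e+D}{D}\,\le\,\bigl(3(e/D+1)\bigr)^D\,\le\,(12n\delta)^D.
$$
Thus all matrices have size at most $K$. By Proposition \ref{onto}, Step 1
stops at some $\tau\le K$. The entries of $\Phi_g$ are then integers of bit
size at most $K$. Linear algebra over $\Q$ takes polynomial time, so Steps 1
and 2 cost $K$ bit operations, and the entries of the $\Psi_e$ have bit size
at most $K$.

Step 3 multiplies $O(\delta)$ matrices for each $C_v$, and at most three for
each block of $G$. It takes $K$ arithmetic operations. In the rational case we
keep one common denominator for each matrix, and all integers have bit size at
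most $K(h+\log N)$. So Lemma \ref{products} applies to the $n$ inner products
in (\ref{prodC}), to the product in (\ref{prodG}), and to $(N+1)!$. Computing
$\Lambda|_{S_r}$ and multiplying it by these $n+1$ matrices takes $K$ further
operations, on integers of bit size at most $KB$ in the rational case.
\end{proof}

We arrive at our main result.

\begin{thm}\label{main}
Consider any mixture of $l$ independence models, any Dirichlet prior
${\rm Dir}_\alpha$, and any data with $n$ distinct observations and sample
size $N\ge2$. With $K=(2nal)^{O(ld)}$, the marginal likelihood can be computed
exactly and deterministically
\begin{enumerate}
\item[{\rm (i)}] in $KN$ arithmetic operations in $\Q(\alpha)$, storing $K$
numbers;
\item[{\rm (ii)}] in $K\sqrt N\log^3N$ arithmetic operations in $\Q(\alpha)$;
\item[{\rm (iii)}] in $KB\log^2B$ bit operations, where $B=N(h+\log N)$, if the
$\alpha_j$ are rational numbers of bit size at most $h$.
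\end{enumerate}
In particular, $KN\log^3N$ bit operations suffice for the uniform prior. These
bounds include all precomputation.
\end{thm}

\begin{proof}
Apply Proposition \ref{quick} to the forms (\ref{homog}). They have
$D=l(d+1)$ and $\delta=la+1$, so $(2n\delta)^{O(D)}=(2nal)^{O(ld)}$. They can be
expanded in $K$ bit operations, and the size of their coefficients is absorbed
in $K$. The numerator of (\ref{recover}) is $\mu_{f,U}(|x|^r)$. The rising
factorials in the denominator, and the factorials in the multinomial
coefficient, are $1\times1$ instances of Lemma \ref{products}.
\end{proof}

\begin{example}
For the integral (\ref{first}), the $O(N^8)$ operations and $O(N^7)$ stored
numbers of \cite{LSX} become $O(N)$ operations and $O(1)$ stored numbers.
With more storage, $O(\sqrt N\log^3N)$ operations suffice. \qed
\end{example}

The individual coefficients $\phi_A(b,U)$ of
$\prod_v(\theta^{a_v}+1)^{U_v}$, which are the weights in the zonotope sum of
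\cite{LSX}, are also within reach.

\begin{cor}
Any single coefficient of $f^U$ is quickly computable. In particular,
$\phi_A(b,U)$ can be found in $(2na)^{O(d)}N\log^3N$ bit operations.
\end{cor}

\begin{proof}
Given $b\in\N^D$ with $|b|=N\delta$, put $b'=b+r\ee_1$ and $\alpha=-b'$. We
have $(-b'_j)_m=0$ for $m>b'_j$. Hence $\Lambda$ vanishes on all monomials of
degree $|b'|$ other than $x^{b'}$. So $\mu_{f,U}(x_1^r)$ equals
$(-1)^{|b'|}\prod_jb'_j!$ times the coefficient of $x^b$ in $f^U$. For the
second statement, take $f_v=\theta^{a_v}+x_{d+1}^a$ with one new variable
$x_{d+1}$.
\end{proof}

\subsection{Limits to Further Improvement}

The exponent of $N$ in Theorem \ref{main}(iii) cannot be lowered for any model
with at least two states. Indeed, suppose that two states are each observed
$N/2$ times. Since $p_1p_2\le1/4$ on $\Theta$, we have $0<Z(U)\le2^{-N}$. The
denominator of $Z(U)$ therefore has at least $N$ bits.

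We turn to the constant $K$. For the rest of this section, $l=2$, all $t_i=1$,
and the prior is uniform. An observation is a vector $y\in\N^k$, where $y_i$
is the number of heads in $s_i$ coin tosses. The input consists of the $s_i$,
written in unary, and the list of $N$ observations. For a subset $X$ of this
list, let $\bar X$ be its complement and $y_i(X)$ its total number of heads in
group $i$. Assigning each observation to one of the two components gives
\begin{equation}\label{subsets}
Z(U)\,=\,\sum_X\frac{|X|!\,|\bar X|!}{(N+1)!}
\prod_{Y\in\{X,\bar X\}}\ \prod_{i=1}^k
\frac{y_i(Y)!\,\bigl(s_i|Y|-y_i(Y)\bigr)!}{(s_i|Y|+1)!}.
\end{equation}
Hardness is known for integrating general polynomials over a simplex
\cite{BBDKV} and for exact inference in latent Dirichlet allocation
\cite{Mae}. In (\ref{subsets}), however, there are no coefficients to choose,
and the instance must be encoded in the data. We do this using divisibility of
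factorials by primes, a device borrowed from Brightwell and Winkler \cite{BW}.

\begin{lemma}\label{reduction}
Let $w_1,\ldots,w_m,b\in\N^\kappa$ and $w=w_1+\cdots+w_m$. Assume that
$b\le w\le H\one$ coordinatewise, where $H$ is a positive integer and
$\one=(1,\ldots,1)$. The number
$$
\Gamma\,=\,2\sum_{\substack{E\subseteq\{1,\ldots,m\}\\ \sum_{j\in E}w_j=b}}
\binom m{|E|}
$$
can be computed in time polynomial in $\kappa,m,H$, given an oracle for the
integrals (\ref{subsets}) with $k=\kappa+1$, $N=2m+2$ and all $s_i$ bounded by
a polynomial in $m,H$.
\end{lemma}

\begin{proof}
Put $q=m+1$, so $N=2q$, and let $p>q(H+q)$ be a prime. Write $p-1=qc+L$ with
integers $c\ge0$ and $H<L\le H+q$. Consider $\kappa$ groups of $s=c+L$ tosses
and the following $N$ observations: the $m$ vectors $c\one+w_j$, then $m$
copies of $c\one$, and finally the two {\em special} vectors $s\one-b$ and
$s\one-(w-b)$. All coordinates lie between $0$ and $s$. Each group has
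$2qc+2L=2(p-1)$ heads in total.

Call $X$ {\em balanced} if $|X|=q$ and $y_i(X)=p-1$ for all $i$. A set of size
$q$ with no special vector has $y_i(X)\le qc+H<p-1$. Since complements of
balanced sets are balanced, every balanced set contains exactly one special
vector. A set of size $q$ containing only the first special vector is balanced
exactly when the $w_j$ that it uses sum to $b$. If $E$ indexes these $w_j$,
then the copies of $c\one$ can be chosen in $\binom m{m-|E|}$ ways. The other
balanced sets are the complements of these. So there are $\Gamma$ balanced
sets.

Let $Z_j$ be the sum of the terms in (\ref{subsets}) with
$\min(|X|,|\bar X|)=j$. Then
\begin{equation}\label{integer}
\frac{(N+1)!\,\bigl((sq+1)!\bigr)^{2\kappa}}{(q!)^2}\,Z_q\,=\,
\sum_{|X|=q}\ \prod_{Y\in\{X,\bar X\}}\ \prod_{i=1}^\kappa
y_i(Y)!\,\bigl(sq-y_i(Y)\bigr)!.
\end{equation}
If $X$ is not balanced, then some $y_i(Y)$ is at least $p$, and the term of
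$X$ is divisible by $p$. Each balanced set contributes
$\bigl((p-1)!\,((q-1)L)!\bigr)^{2\kappa}$, which is a unit modulo $p$ because
$(q-1)L<p$. Thus the integer (\ref{integer}) determines $\Gamma$ modulo $p$.

To find $Z_q$, add one more group of $e$ tosses in which every observation
shows only tails. This divides the term of $X$ in (\ref{subsets}) by
$(e|X|+1)(e|\bar X|+1)$. The new integral is
$$
\frac1{e^2}\,\sum_{j=0}^q\frac{Z_j}{j(N-j)+N/e+1/e^2}.
$$
We query it for $e=1,\ldots,q+1$. The numbers $j(N-j)$ are distinct, and so
are the numbers $N/e+1/e^2$. Hence we obtain a linear system for
$Z_0,\ldots,Z_q$ with an invertible Cauchy matrix. All numbers in it have bit
size polynomial in $\kappa,s,N$, as (\ref{subsets}) shows.

Finally, $0\le\Gamma\le2^N$. We carry out the above for the $N$ smallest primes
exceeding $q(H+q)$ and use the Chinese Remainder Theorem. By Chebyshev's
estimates, these primes are polynomially bounded in $m$ and $H$.
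\end{proof}

The {\em Exponential Time Hypothesis} (ETH) asserts that there is $c_0>0$ such
that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in
time $O(2^{c_0M})$. By \cite{IPZ}, this is equivalent to the usual version in
terms of the number of variables.

\begin{thm}\label{hard}
For mixtures of two independence models with binary variables and uniform
prior, computing $Z(U)$ is $\#$P-hard under Turing reductions. Assuming ETH,
there is a constant $c>0$ such that, for every sufficiently large fixed $k$,
no algorithm computes $Z(U)$ in $O((aN)^{ck})$ bit operations.
\end{thm}

\begin{proof}
Take a graph with an even number $\kappa$ of vertices, none of them isolated.
Let the $w_j$ be the incidence vectors of its $m$ edges, and let $b=\one$ and
$H=m$. Then $\Gamma$ is $2\binom m{\kappa/2}$ times the number of perfect
matchings. Counting these is $\#$P-hard \cite{Val}, so the first claim follows
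from Lemma \ref{reduction}.

Now take a 3-CNF formula with $M$ non-empty clauses. We use the standard
encoding as a subset sum problem. There is one coordinate for each variable
and one for each clause, so at most $4M$ in all. Each literal gives the
$0/1$-vector that marks its variable and the clauses containing it. Each
clause gives two copies of its unit vector. The target is $1$ on variables and
$3$ on clauses. The formula is satisfiable if and only if some of these
$m\le8M$ vectors add up to the target. The sum of all the vectors is at least
the target and at most $5$ in every coordinate.

Split the coordinates into $\kappa=k-1$ sets of size at most
$\lceil4M/\kappa\rceil$, and read each set as the digits of an integer in base
$6$. No carries occur. We obtain an instance of Lemma \ref{reduction} with
$H=6^{\lceil4M/\kappa\rceil}$, and $\Gamma\ne0$ if and only if the formula is
satisfiable. Suppose that, for this $k$, the integral can be computed in time
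$O((aN)^\gamma)$ with $\gamma\ge1$. Then satisfiability is decided in time
$O\bigl((M\,6^{4M/\kappa})^{c_1\gamma}\bigr)$, where $c_1$ is an absolute
constant. ETH forces $4c_1\gamma\log6\ge c_0(k-1)$. This fails for
$\gamma=ck$ when $c$ is small enough and $k$ is large.
\end{proof}

In these models $d=2k$, and always $n\le N$. Hence, under ETH, the constant
$(2na)^{O(d)}$ of Theorem \ref{main} for $l=2$ cannot be replaced by
$\psi(d)\,(2na)^{o(d)}$ for any function $\psi$, even if $N\log^3N$ is relaxed
to an arbitrary fixed power of $N$.

\section{Consequences for Bayesian Statistics}

The special shape of the forms (\ref{homog}) played no role in Proposition
\ref{quick}. Let us call a model {\em polynomial} if its parameter space is a
product of simplices and its state probabilities are polynomials with rational
coefficients. This class includes naive Bayes models, discrete Bayesian
networks with hidden nodes, and hidden Markov models of fixed length. It also
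accommodates values missing at random, since an incomplete observation
contributes a sum of state probabilities to the likelihood.

\begin{cor}\label{general}
Fix a polynomial model and a Dirichlet prior with rational parameters. The
marginal likelihood of any data of sample size $N$ can be computed exactly in
$O(N\log^3N)$ bit operations, or in $O(\sqrt N\log^3N)$ arithmetic operations.
The same bounds hold for any fixed posterior moment, and for the Bayes factor
between two such models.
\end{cor}

\begin{proof}
For each block $I$, let $\delta_I\ge1$ bound the degrees of all $p_v$ in that
block. Multiply each monomial of $p_v$ by powers of the block sums so that its
degree in every block $I$ becomes $\delta_I$. The resulting forms $f_v$ agree
with $p_v$ on the parameter space, and the proof of (\ref{recover}) applies to
them. The first claim now follows from Proposition \ref{quick} and Lemma
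\ref{products}. A Bayes factor is a quotient of two such integrals. So is the
posterior mean of $x^b$, if we adjoin $x^b$ to the integrand as one more
factor with exponent one.
\end{proof}

\begin{example}
Kim \cite{Kim} studies the contamination model
$p_v=\sigma_0\lambda_v+\sigma_1\rho_v$. Here $\lambda$ is a given
distribution, while $\sigma$ and $\rho$ are integrated out against Dirichlet
priors. The dynamic program in \cite[\S4]{Kim} takes $O(N^2)$ operations for a
fixed number of states. Applying Proposition \ref{quick} over
$\F=\Q(\alpha,\lambda)$ to the quadrics
$f_v=\sigma_0\lambda_v|\rho|+\sigma_1\rho_v$ gives $O(\sqrt N\log^3N)$
operations, at the price of a constant that is exponential in the number of
states. \qed
\end{example}

Our matrices are indexed by all monomials of a degree supplied by Macaulay's
bound, so they ignore both the sparsity and the block structure of the model.
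Theorem \ref{hard} limits what can be gained in general. It leaves open how
small the matrices can be made for a particular integral such as
(\ref{first}).

\begin{thebibliography}{99}

\bibitem{BBDKV} V.~Baldoni, N.~Berline, J.~De Loera, M.~K\"oppe and M.~Vergne:
How to integrate a polynomial over a simplex, {\em Math. Comp.} {\bf 80}
(2011) 297--325.

\bibitem{BSST} M.~Borinsky, A.-L.~Sattelberger, B.~Sturmfels and S.~Telen:
Bayesian integrals on toric varieties, {\em SIAM J. Appl. Algebra Geom.}
{\bf 7} (2023) 77--103.

\bibitem{BZ} R.~Brent and P.~Zimmermann: {\em Modern Computer Arithmetic},
Cambridge University Press, 2010.

\bibitem{BW} G.~Brightwell and P.~Winkler: Counting linear extensions,
{\em Order} {\bf 8} (1991) 225--242.

\bibitem{CC} D.~Chudnovsky and G.~Chudnovsky: Approximations and complex
multiplication according to Ramanujan, in {\em Ramanujan Revisited}, Academic
Press, 1988, 375--472.

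\bibitem{Fea} P.~Fearnhead: Direct simulation for discrete mixture
distributions, {\em Stat. Comput.} {\bf 15} (2005) 125--133.

\bibitem{GG} J.~von zur Gathen and J.~Gerhard: {\em Modern Computer Algebra},
third edition, Cambridge University Press, 2013.

\bibitem{GKK} J.~Gluza, K.~Kajda and D.~Kosower: Towards a basis for planar
two-loop integrals, {\em Phys. Rev. D} {\bf 83} (2011) 045012.

\bibitem{Gri} P.~Griffiths: On the periods of certain rational integrals I,
{\em Ann. of Math.} {\bf 90} (1969) 460--495.

\bibitem{Har} D.~Harvey: Computing zeta functions of arithmetic schemes,
{\em Proc. London Math. Soc.} {\bf 111} (2015) 1379--1401.

\bibitem{HH} D.~Harvey and J.~van der Hoeven: Integer multiplication in time
$O(n\log n)$, {\em Ann. of Math.} {\bf 193} (2021) 563--617.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane: Which problems have
strongly exponential complexity?, {\em J. Comput. System Sci.} {\bf 63} (2001)
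512--530.

\bibitem{Kim} J.~Kim: An exact marginal likelihood for inference under careless
responding, arXiv:2605.26723.

\bibitem{Lau} A.~Lauder: Counting solutions to equations in many variables over
finite fields, {\em Found. Comput. Math.} {\bf 4} (2004) 221--267.

\bibitem{LSX} S.~Lin, B.~Sturmfels and Z.~Xu: Marginal likelihood integrals for
mixtures of independence models, {\em J. Mach. Learn. Res.} {\bf 10} (2009)
1611--1631. Numbering as in arXiv:0805.3602.

\bibitem{Mac} F.~S.~Macaulay: {\em The Algebraic Theory of Modular Systems},
Cambridge University Press, 1916.

\bibitem{Mae} H.~Maennel: Exact marginal inference in Latent Dirichlet
Allocation, arXiv:2004.00115.

\bibitem{MT} S.-J.~Matsubara-Heo and S.~Telen: Twisted cohomology and
likelihood ideals, {\em Adv. in Appl. Math.} {\bf 165} (2025) 102832.

\bibitem{RM} C.~Robert and K.~Mengersen: Exact Bayesian analysis of mixtures,
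arXiv:1010.6113.

\bibitem{TGKT} Y.~Tachibana, Y.~Goto, T.~Koyama and N.~Takayama: Holonomic
gradient method for two way contingency tables, arXiv:1803.04170.

\bibitem{Val} L.~Valiant: The complexity of computing the permanent,
{\em Theoret. Comput. Sci.} {\bf 8} (1979) 189--201.

\end{thebibliography}
\end{document}
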